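\documentclass[11pt]{amsart}

\usepackage{times,amsfonts,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Optimal Rearrangements of Frames for the Kaczmarz Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that every frame of unit vectors, finite or infinite, with lower frame bound $A\ge 1$ can be rearranged so that a single pass of the Kaczmarz algorithm has squared relative error at most $\exp(-A+CA^{6/7})$ for all inputs. The constant $C$ is absolute, so neither the dimension nor the upper frame bound enters. Conversely, for each $A\ge1$ there is such a frame for which no rearrangement has worst-case squared relative error below $\exp(-A-4\sqrt A)$. Thus the best bound of almost effectiveness that a lower frame bound guarantees after rearrangement is $e^{-(1+o(1))A}$ as $A\to\infty$. The proof uses interlacing polynomials and does not give an efficient way to find the rearrangement.
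\end{abstract}

\maketitle

\section{Introduction}

The method of Kaczmarz \cite{K} solves a linear system by projecting onto one equation at a time. Kwapie\'n and Mycielski \cite{KM} studied it in the following form. Given a sequence $\{e_n\}$ of unit vectors in a Hilbert space $\HH$ and a vector $x\in\HH$, put $x_{-1}=0$ and
\begin{equation}\label{e:alg}
x_n=x_{n-1}+\langle x-x_{n-1},e_n\rangle e_n,\qquad n\ge0.
\end{equation}
The sequence is {\it effective} when $x_n\to x$ for every $x$. Effective sequences were characterized in \cite{KM} and by Haller and Szwarc \cite{HS}.

Czaja and Tanis \cite{CT} proposed to limit the repetition in (\ref{e:alg}) by asking that $\{e_n\}$ be a Bessel sequence. They called $\{e_n\}$ {\it almost effective} with bound $\beta<1$ if
\begin{equation}\label{e:ae}
\forall\;x\in\HH,\quad \lim_{n}\|x-x_n\|^2\le\beta\|x\|^2 .
\end{equation}
(For a finite sequence the limit means the last term.) They proved that an almost effective Bessel sequence is a frame, and that the converse holds when the lower triangular part $M$ of the Gram matrix is bounded. They also proved that an effective Riesz basis is orthonormal, and concluded that the algorithm calls for redundant frames.

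This raises the question of how much accuracy a given redundancy provides. For unit vectors a natural measure of redundancy is the lower frame bound $A$. In a prescribed order even a large $A$ guarantees nothing. The vectors $(\cos\frac{\pi j}{n},\sin\frac{\pi j}{n})$, $0\le j<n$, form a tight frame with $A=n/2$, but their best bound in (\ref{e:ae}) is $\cos^{2n-2}(\pi/n)$, which tends to 1. The question is therefore one about rearrangements.

Let us recall what is known for a finite frame of $n$ unit vectors with frame bounds $A\le B$. By the theorem of Strohmer and Vershynin \cite{SV}, $n$ independent uniform draws from the frame leave a mean square error of at most $e^{-A}\|x\|^2$. This is an average for each fixed $x$, it uses some vectors repeatedly, and the sampling has no analogue for an infinite frame. Oswald and Zhou \cite{OZ} used the solution of the Kadison--Singer problem \cite{MSS2} to find an order with $\beta\le 1-A/(1+CB)^2$, and they pointed out the gap between this and the randomized bound. Yu and Diakonikolas \cite{YD} proved that every order has $\beta\le 1-A/(A+\|M-I\|^2)$. Since $2\|M-I\|\ge A-1$, both of these deterministic bounds tend to 1 as $A\to\infty$. For nonsingular systems, Li and Sun \cite{LS} showed that a random permutation gives the factor $1-\min(A,1/2)$, again in mean square for each fixed input.

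We determine the answer on the logarithmic scale. Let $\beta(A)$ be the infimum of the numbers $\beta$ such that every frame of unit vectors with lower frame bound $A$, in every separable Hilbert space, has a rearrangement satisfying the inequality (\ref{e:ae}). Theorems \ref{t:upper} and \ref{t:lower} give an absolute constant $C$ such that
\begin{equation}\label{e:main}
\forall\;A\ge1,\quad e^{-(1+\sqrt A)^2}\ \le\ \beta(A)\ \le\ e^{-A+CA^{6/7}} .
\end{equation}
So for large $A$ the exponent of Strohmer and Vershynin is attained to leading order by one fixed order, for all inputs at once, with each vector used exactly once, also in infinite dimensions. No larger leading constant is possible. The upper estimate is informative only when $A$ exceeds an absolute constant. Some such restriction is necessary, because $\beta(A)=1$ for $A<1$ (Remark \ref{r:small}).

The upper estimate is proved in rounds. We first order the frame so that the algorithm with a small relaxation parameter $p$ contracts at nearly the ideal rate. We then replace each relaxed step by either a full projection or no step at all. The main difficulty is to do this so that the product has almost the norm predicted by the mean square of a random choice, while the selected vectors consume little more than a fraction $p$ of the frame operator. The remaining vectors form a frame for the next round. The loss of a constant factor in either the rate or the consumption would destroy (\ref{e:main}), and a product of projections is not a sum of independent rank one matrices, so the theorem of \cite{MSS2} does not apply to this step. We construct a new interlacing family for it.

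Section \ref{s:2} collects identities for the algorithm and the results that we quote. In Section \ref{s:3} we show that a Bessel sequence of unit vectors has an almost effective rearrangement exactly when it is a frame, and we order the relaxed algorithm. Section \ref{s:4} contains the passage from relaxed steps to projections. We prove (\ref{e:main}) in Section \ref{s:5} and apply it to infinite linear systems in Section \ref{s:6}.

\section{Preliminary Results}\label{s:2}

Throughout, $\HH$ is a separable complex Hilbert space; the real case follows by complexification. Sequences are indexed by $\NN=\{0,1,\dots\}$ or by a finite set, and may contain repeated vectors. We write $u^*x=\langle x,u\rangle$, so that $uu^*$ is an operator of rank at most one. A sequence $\{e_n\}$ is a {\it Bessel sequence} with bound $B$ if $\sum e_ne_n^*\le BI$. It is a {\it frame} with lower frame bound $A>0$ if in addition $\sum e_ne_n^*\ge AI$. The letter $C$ denotes absolute constants.

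Let $f_1,\dots,f_n$ be unit vectors and let $0<w\le1$. Put
$$
V_j=I-wf_jf_j^*,\quad T=V_n\cdots V_1,\quad T_{<j}=V_{j-1}\cdots V_1,\quad T_{>j}=V_n\cdots V_{j+1}.
$$
For $w=1$, the vector $Tx$ is the final error of (\ref{e:alg}). Let $Lx=(f_j^*x)_j$ be the Bessel map, and let $N$ be the strictly lower triangular part of the Gram matrix $LL^*=(f_i^*f_j)$, so that $M=I+N$. For $w=1$ the next lemma is contained in \cite{KM} and \cite{HS}.

\begin{lemma}\label{l:id}
With this notation the following hold.

{\rm (a)} We have
\begin{align*}
I-T^*T&=w(2-w)\sum_j T_{<j}^*f_jf_j^*T_{<j},\\
I-TT^*&=w(2-w)\sum_j T_{>j}f_jf_j^*T_{>j}^* .
\end{align*}

{\rm (b)} $(f_j^*T_{<j}x)_j=(I+wN)^{-1}Lx$ and $T=I-wL^*(I+wN)^{-1}L$.

{\rm (c)} The strictly lower triangular matrix $U=wN(I+wN)^{-1}$ has entries $wf_i^*V_{i-1}\cdots V_{j+1}f_j$ for $i>j$. Moreover, $\|U\|\le1$ and $\|(I+wN)^{-1}\|\le2$.
\end{lemma}

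\begin{proof}
Part (a) telescopes, since $V_j^2=I-w(2-w)f_jf_j^*$. If $a_j=f_j^*T_{<j}x$, then $T_{<j}x=x-w\sum_{i<j}a_if_i$. Hence $a=Lx-wNa$ and $Tx=x-wL^*a$, which is (b). The entries in (c) are found by expanding in powers of $w$. As $LL^*=I+N+N^*$, every $a\in\mathbb C^n$ satisfies
$$
\|(I+wN)a\|^2-\|wNa\|^2=(1-w)\|a\|^2+w\|L^*a\|^2\ge0 .
$$
So $\|U\|\le1$, and $(I+wN)^{-1}=I-U$.
\end{proof}

We use two consequences of the theorem of Marcus, Spielman and Srivastava \cite{MSS2}. The first is a selector form of Weaver's conjecture, which goes back to \cite{BL}. Our statement is the rescaled rank one case of \cite[Theorem 1.5]{Bo}.

\begin{theorem}[Bownik \cite{Bo}]\label{t:sign}
Let $\{z_j\}$ be a countable family in a Hilbert space with $\sum z_jz_j^*\le bI$ and $\|z_j\|^2\le\delta\le b$. For every partition of the indices into pairs there are signs $s_j=\pm1$, opposite on each pair, such that $\|\sum s_jz_jz_j^*\|\le6\sqrt{b\delta}$.
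\end{theorem}

The second is \cite[Theorem 3]{OZ}, where it is credited to a suggestion of Kashin.

\begin{theorem}[Oswald, Zhou \cite{OZ}]\label{t:OZ}
The rows and columns of a finite Hermitian matrix $G$ can be permuted simultaneously so that its strictly lower triangular part has norm at most $C\|G\|$.
\end{theorem}

Repeated halving, as in \cite{NOU}, gives the following standard partition.

\begin{lemma}\label{l:part}
Let $\sum_{j\in E}v_jv_j^*=I$ and $\|v_j\|^2\le1/A$, and let $m\le A/441$ be a power of $2$. Then $E$ has a partition $E_1,\dots,E_m$ such that, for all $i$,
$$
\Big\|m\sum_{j\in E_i}v_jv_j^*-I\Big\|\le21\sqrt{m/A}.
$$
\end{lemma}

\begin{proof}
The case $m=1$ is trivial. Given the partition for $m$, split each part by Theorem \ref{t:sign} with $b=2/m$, adding a zero vector if the part has odd size. The error for $2m$ is at most $(21+6\sqrt2)\sqrt{m/A}\le21\sqrt{2m/A}$.
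\end{proof}

Finally, we need the basic principle of interlacing families; see \cite{MSS2} or \cite[Lemma 2.4]{Bo}.

\begin{lemma}\label{l:inter}
Suppose that all convex combinations of two monic real polynomials of the same degree have only real roots. Then, for each such combination, one of the two polynomials has largest root no greater than that of the combination.
\end{lemma}

\section{Almost Effective Rearrangements}\label{s:3}

In this section $\{e_n\}$ is a Bessel sequence of unit vectors with bound $B$. We write the proofs for infinite sequences; for finite ones the limits can be omitted. For a finite set $J\subset\NN$ and $0<w\le1$, let $T_w(J)$ be the product of the operators $I-we_je_j^*$, $j\in J$, with the smallest index acting first. We give the subsets of $\NN$ the compact topology of $\{0,1\}^{\NN}$.

\begin{lemma}\label{l:cont}
For every $J\subset\NN$ the strong limit $T_w(J)=\lim_nT_w(J\cap[0,n])$ exists. The map $J\mapsto T_w(J)$ is continuous into the strong operator topology.
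\end{lemma}

\begin{proof}
By Lemma \ref{l:id}, the vectors $y_n=T_w(J\cap[0,n])x$ have the form $x-w\sum_{j\le n}a_je_j$ for a fixed $a\in\ell^2$. By the Bessel property they converge to some $y$. If $J'$ agrees with $J$ on $[0,n]$, then Lemma \ref{l:id}(b),(c) gives
\begin{align*}
\|T_w(J')x-y\|&\le\|y_n-y\|+\|T_w(J'\setminus[0,n])y-y\|\\
&\le\|y_n-y\|+2\sqrt B\Big(\sum_{j>n}|\langle y,e_j\rangle|^2\Big)^{1/2}.
\end{align*}
The right side tends to 0 and does not depend on $J'$.
\end{proof}

A {\it schedule} of a set $E\subset\NN$ is a finite list $\cJ=(J_1,\dots,J_r)$ of disjoint, possibly empty sets with union $E$. We put
$$
T_w(\cJ)=T_w(J_r)\cdots T_w(J_1),\qquad \cJ\cap F=(J_1\cap F,\dots,J_r\cap F),
$$
and we omit the subscript when $w=1$. A schedule runs several infinite passes one after another, so it is not yet a rearrangement. To merge the passes we use the following observation. The rows of the Gram matrix are square summable. Hence, given $\delta>0$, we can cut $\NN$ into consecutive finite intervals $I_0,I_1,\dots$, choosing each in turn long enough, so that
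\begin{equation}\label{e:blocks}
\sum_{|k(i)-k(j)|\ge2}|\langle e_i,e_j\rangle|^2\le\delta^2,\qquad\text{where } i\in I_{k(i)} .
\end{equation}

\begin{proposition}\label{p:merge}
Let $\cJ$ be a schedule of a subset of $\NN$ and let $\beta>\|T(\cJ)\|^2$. Then some rearrangement of $\{e_n\}$ satisfies the inequality (\ref{e:ae}).
\end{proposition}

\begin{proof}
Appending the unused indices as a last pass does not increase the norm, so we may assume that $\cJ=(J_1,\dots,J_r)$ is a schedule of $\NN$. Take intervals as in (\ref{e:blocks}). Give $i\in J_l$ the time $k(i)+2l$, and order $\NN$ by time, breaking ties by the natural order. Each time is taken by finitely many indices, so this is a rearrangement. It puts $i$ and $j$ in the same order as $\cJ$ does whenever $|k(i)-k(j)|\le1$.

Let $F$ be an initial segment of the rearrangement, and let $T'$ be the product of the projections over $F$ in the new order. Apply Lemma \ref{l:id}(b) to both orders of $F$, indexing $L$ and $N$ by the elements of $F$. The map $L$ is the same for both. By (\ref{e:blocks}), the two matrices $N$ differ by at most $\delta$ in the Hilbert--Schmidt norm. The resolvent identity and Lemma \ref{l:id}(c) now give $\|T'-T(\cJ\cap F)\|\le4B\delta$. As $F$ increases to $\NN$, Lemma \ref{l:cont} yields $\lim\|x-x_n\|\le(\|T(\cJ)\|+4B\delta)\|x\|$. It remains to take $\delta$ small.
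\end{proof}

Next we show that the hypothesis on $M$ in \cite[Theorem 4.1]{CT} can always be arranged.

\begin{theorem}\label{t:qual}
Every Bessel sequence of unit vectors has a rearrangement for which $M$ is bounded. It has an almost effective rearrangement if and only if it is a frame.
\end{theorem}

\begin{proof}
Take $\delta=1$ in (\ref{e:blocks}) and reorder each interval by Theorem \ref{t:OZ}. The diagonal blocks of $N$ contribute at most $CB$ to its norm, the blocks $I_{k+1}\times I_k$ at most $B$, and the rest at most 1. So $M$ is bounded.

If $M$ is bounded and $\{e_j\}_{j\in E}$ has lower frame bound $A$, then Lemma \ref{l:id}(a),(b), applied to $E\cap[0,n]$, gives in the limit
\begin{equation}\label{e:crude}
\|T_w(E)\|^2\le1-\frac{w(2-w)A}{(1+w\|N\|)^2}.
\end{equation}
The case $w=1$, $E=\NN$ shows that a frame has an almost effective rearrangement. The converse is \cite[Proposition 3.2]{CT}.
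\end{proof}

The bound (\ref{e:crude}) is efficient only when $w$ is much smaller than $1/B$. The next result removes this dependence on $B$.

\begin{proposition}\label{p:relax}
Suppose that $M$ is bounded and that $\{e_j\}_{j\in E}$ has lower frame bound $A$. For every $0<p\le1$ there is a schedule $\cJ$ of $E$ with
$$
\|T_p(\cJ)\|\le e^{-pA}+300\sqrt p .
$$
\end{proposition}

\begin{proof}
Consider first a finite list $f_1,\dots,f_n$ as in Lemma \ref{l:id}, with $w\le1/2$ and with its positions divided into pairs. We claim that one position can be deleted from each pair so that the product $T'$ of the remaining list, with parameter $2w$, satisfies
\begin{equation}\label{e:halve}
\|T'-T\|\le85\sqrt w .
\end{equation}

Let $G$ have rows $\sqrt w\,f_j^*T_{<j}$ and let $H$ have columns $\sqrt w\,T_{>j}f_j$. By Lemma \ref{l:id}, the operators $G$, $H$ and $U$ are contractions. Encode the deletions by signs $s_j$, and put $\Sigma=\operatorname{diag}(s_j)$. Then $T'$ is the product of the factors $V_j-ws_jf_jf_j^*$, and expanding it gives
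\begin{align}
T-T'&=H\Sigma(I+U\Sigma)^{-1}G\notag\\
&=H\Sigma G-(H\Sigma U)\Sigma(I+U\Sigma)^{-1}G .\label{e:expand}
\end{align}
Let $u_j$ be the $j$th column of $\binom HU$ and let $u_j'$ be the $j$th column of $\binom{G^*}{U^*}$. Lemma \ref{l:id}(a), applied to the list $f_{j+1},\dots,f_n$ and the vector $f_j$, shows that $\|u_j\|^2\le w$. The list $f_{j-1},\dots,f_1$ gives $\|u_j'\|^2\le w$ in the same way. So the vectors $z_j=u_j\oplus u_j'$ satisfy Theorem \ref{t:sign} with $b=4$ and $\delta=2w$. The off-diagonal block of $\sum s_jz_jz_j^*$ contains $H\Sigma G$, $H\Sigma U$ and $U\Sigma U$. Hence the signs can be chosen so that these three have norm at most $\kappa=17\sqrt w$. If $\kappa\le1/2$, then
$$
\|(I+U\Sigma)^{-1}\|=\|(I-U\Sigma U\Sigma)^{-1}(I-U\Sigma)\|\le4,
$$
and (\ref{e:expand}) gives $\|T-T'\|\le5\kappa$. If $\kappa>1/2$, then $\|T-T'\|\le2\le5\kappa$. This proves (\ref{e:halve}).

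By (\ref{e:crude}) we can fix $k$ so large that $w=2^{-k}p$ satisfies $\|T_w(E)\|^{2^k}\le e^{-pA}+\sqrt p$. Start with the list that runs $2^k$ times through $E\cap[0,n]$. Apply (\ref{e:halve}) $k$ times, always pairing two occurrences of the same index. At the end each index occurs once. Recording the pass in which it survives, we obtain a schedule $\cJ^{(n)}$ of $E\cap[0,n]$ with $2^k$ passes and
$$
\|T_p(\cJ^{(n)})-T_w(E\cap[0,n])^{2^k}\|\le85\sum_{l\ge1}\sqrt{2^{-l}p}\le206\sqrt p .
$$
A subsequence of $\cJ^{(n)}$ converges to a schedule $\cJ$ of $E$, and Lemma \ref{l:cont} completes the proof.
\end{proof}

\section{From Relaxed Steps to Projections}\label{s:4}

Throughout this section we fix
$$
0<p\le\eps\le\tfrac1{100},\qquad 0<\tau\le\tfrac12,\qquad\ell>0,
$$
and we put
$$
\lambda=1-(1-10\eps)\tau,\qquad \Lambda=p(1+5\eps)+\ell\eps^{-2},\qquad\alpha=p\eps(1+6\eps).
$$

\begin{theorem}\label{t:round}
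Let $\{e_n\}$ be a Bessel sequence of unit vectors. Let $\cJ_1,\dots,\cJ_m$ be schedules of disjoint sets with union $E$, and assume that $\|T_p(\cJ_i)\|^2<1-2\tau$ for all $i$. Let $v_j\in\HH$, $j\in E$, satisfy $\sum v_jv_j^*\le I$ and $\|v_j\|^2\le\ell$. Then there is a set $F\subset E$ such that
$$
\|T(\cJ_m\cap F)\cdots T(\cJ_1\cap F)\|^2\le4\eps^{-2}\lambda^m
\quad\text{and}\quad\sum_{j\in F}v_jv_j^*\le\Lambda I .
$$
\end{theorem}

The passage from $2\tau$ to about $\tau$ is what a random choice would give. A relaxed step lowers $\|x\|^2$ by $(2p-p^2)|\langle x,e\rangle|^2$, whereas a projection applied with probability $p$ lowers it by $p|\langle x,e\rangle|^2$ on average.

We follow the method of interlacing families and barrier functions of \cite{MSS2}. Interlacing under indefinite perturbations of rank two appears in \cite{MSS4} and \cite{HPS}, and barrier arguments for second order operators appear in \cite{AO} and \cite{KLS}. Adding two directions in one factor of (\ref{e:qxi}) below is related to Cohen's treatment of matrices of higher rank; see \cite{Bo} for an account.

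\subsection*{Stable polynomials}
Let $f$ be a polynomial in the entries of several square complex matrices. Let $\mathcal U$ be the set of tuples whose matrices all have positive definite imaginary part. We call $f$ {\it real stable} if it is real on Hermitian tuples and has no zero in $\mathcal U$. A {\it direction} is a tuple of positive semidefinite matrices. For directions $a,b$ we put
$$
\Phi_a=-\frac{\partial_af}{f},\qquad\gamma_{ab}=\frac{\partial_a\partial_bf}{f},\qquad
\rho_{ab}=\partial_a\Phi_b=\Phi_a\Phi_b-\gamma_{ab},
$$
with a superscript $f$ when needed. Let $\Omega(f)$ be the set of Hermitian tuples $\omega$ such that $f(\omega')>0$ for all Hermitian $\omega'\le\omega$. The facts in the next lemma are of a standard kind; compare \cite{MSS2}, \cite{Br} and, for (e), the Lieb--Sokal lemma \cite{LiS}.

\begin{lemma}\label{l:stable}
Let $f$ be real stable and let $a,b,c$ be directions.

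{\rm (a)} At Hermitian points where $f\ne0$ we have $\rho_{ab}\ge0$.

{\rm (b)} If $\partial_c^2f\equiv0$, then at such points
$$
\partial_c\gamma_{ab}\le\Phi_a\rho_{bc}+\Phi_b\rho_{ac}+2\sqrt{\rho_{ab}\rho_{ac}\rho_{bc}} .
$$

{\rm (c)} On $\Omega(f)$ we have $\Phi_a\ge0$, and also $\gamma_{ab}\ge0$ if $\partial_a^2f\equiv\partial_b^2f\equiv0$. If $\omega+b\in\Omega(f)$, then $\Phi_a(\omega)+\rho_{ab}(\omega)\le\Phi_a(\omega+b)$.

{\rm (d)} A continuous path of Hermitian points that starts in $\Omega(f)$ and avoids the zeros of $f$ stays in $\Omega(f)$.

{\rm (e)} If $\partial_a^2f\equiv0$ and $\delta$ is a real random variable with finitely many values, then $\mathbb E(1+\delta\partial_a)(1-\delta\partial_b)f$ is real stable or zero.
\end{lemma}

\begin{proof}
For $\omega\in\mathcal U$, the roots of $t\mapsto f(\omega+ta)$ lie in the lower half-plane, so $\im\Phi_a\ge0$ on $\mathcal U$. Now let $\omega$ be Hermitian with $f(\omega)\ne0$. By Hurwitz's theorem the roots $t_i$ of $f(\omega+tb)$ are real. The real rational function $t\mapsto\Phi_a(\omega+tb)$ has nonnegative imaginary part in the upper half-plane. Therefore
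\begin{equation}\label{e:pick}
\Phi_a(\omega+tb)=r+r't+\sum_i\frac{r_i}{t_i-t},\qquad r'\ge0,\quad r_i\ge0 .
\end{equation}
This proves (a).

For (b), move along $\omega+tc$ and use the parameter $s=t/(1-t\Phi_c(\omega))$. The functions $\Phi_a$, $\Phi_b$, $\gamma_{ab}$ are affine in $s$. Hence (a) says that
$$
(\Phi_a+s\rho_{ac})(\Phi_b+s\rho_{bc})-\gamma_{ab}-s\,\partial_c\gamma_{ab}\ge0
$$
for all real $s$, with the coefficients evaluated at $\omega$. The discriminant of this quadratic is nonpositive, which gives (b).

If $\omega\in\Omega(f)$, then all $t_i>0$, and so $\Phi_b(\omega)=\sum1/t_i\ge0$. If $f(\omega-sa-tb)$ is affine in each of $s$ and $t$, its positivity for $s,t\ge0$ forces $\gamma_{ab}\ge0$. If $\omega+b\in\Omega(f)$, then all $t_i>1$, so (\ref{e:pick}) is convex on $[0,1]$. This proves (c).

For (d), we show that $\Omega(f)$ is closed and open in the set of Hermitian points where $f\neq0$. On $\Omega(f)$ we have $f(\omega-a)\ge f(\omega)$ by (c). This inequality passes to limits, which gives closedness. Let $\mathbf 1$ be the tuple of identity matrices and let $\omega'\le\omega\in\Omega(f)$. The roots of $f(\omega'+t\mathbf 1)$ are positive, and their reciprocals sum to $\Phi_{\mathbf 1}(\omega')\le\Phi_{\mathbf 1}(\omega)$. So $\omega+t\mathbf 1\in\Omega(f)$ for small $t>0$, which gives openness.

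For (e), let $\delta$ have mean $\mu$ and variance $\sigma^2$. The polynomial in question is $(1+\mu\partial_a)h$, where $h=f-\partial_bk$ and $k=\mu f+\sigma^2\partial_af$. By the open mapping theorem, a holomorphic function on $\mathcal U$ whose imaginary part does not change sign either has no zeros or vanishes identically. Apply this in turn to $k/f$, to $h/k=f/k+\Phi_b^k$ if $k\not\equiv0$, and to $1-\mu\Phi_a^h$ if $h\not\equiv0$.
\end{proof}

We call a polynomial $q(X,Z)$ in two $d\times d$ matrices {\it admissible} if it has the following properties:
\begin{itemize}
\item it is real stable;
\item it is a linear combination of products of a minor of $X$ and a minor of $Z$, the empty minor being 1;
\item the homogeneous part of degree $d$ of $q(0,Z)$ is $\det(-Z)$.
\end{itemize}
For $u\in\mathbb C^d$, let $[u]$ and $[u]'$ denote the direction $uu^*$ in the variables $X$ and $Z$, respectively. Put $D_u=-\partial_{[u]}$ and $D_u'=-\partial_{[u]'}$.

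Minors are affine along every complex matrix of rank one. By polarization, $D_hD_{u+th}q=D_hD_uq$ for all $h,u\in\mathbb C^d$ and $t\in\mathbb C$. At a point of $\Omega(q)$, define the matrix $\nabla\ge0$ by $\Phi_{[u]}=u^*\nabla u$. Lemma \ref{l:stable}(a) gives $\gamma_{[h][u]}\le\Phi_{[h]}\Phi_{[u+th]}$. Minimizing over $t$, we obtain
\begin{equation}\label{e:offdiag}
|h^*\nabla u|^2\le\rho_{[h][u]}\qquad\text{on }\Omega(q).
\end{equation}

\subsection*{One decision}
Fix an admissible $q$, a unit vector $e$ and a vector $v$ with $\|v\|^2\le\ell$. Put
$$
P=I-ee^*,\qquad V=I-pee^*,\qquad V_\delta=V+\delta ee^* .
$$
We have to decide between keeping a point $(X,Z)$ and moving it to $(PXP,Z+vv^*)$. To do so, we introduce a $2\times2$ matrix variable $Y=\left(\begin{smallmatrix}y_1&\delta\\ \delta'&y_2\end{smallmatrix}\right)$ and define
\begin{equation}\label{e:ext}
\tilde q(X,Z,Y)=(1-y_2e^*Xe)\;q\big(y_1ee^*+V_\delta(X^{-1}-y_2ee^*)^{-1}V_{\delta'},\,Z\big).
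\end{equation}

\begin{lemma}\label{l:ext}
The function $\tilde q$ is a linear combination of products of a minor of $X$, a minor of $Z$ and a minor of $Y$. It is real stable.
\end{lemma}

\begin{proof}
The first argument of $q$ in (\ref{e:ext}) is the Schur complement $\mathcal S$ of the lower right block $\mathcal M_{22}$ in
$$
\mathcal M=\begin{pmatrix}0&V\\V&-X^{-1}\end{pmatrix}+Y\otimes ee^* .
$$
Also $1-y_2e^*Xe=\det(-X)\det\mathcal M_{22}$. A minor of $\mathcal S$ multiplied by $\det\mathcal M_{22}$ is a minor of $\mathcal M$. By the Laplace and Cauchy--Binet expansions, this is a linear combination of products of a minor of $X^{-1}$ and a minor of $Y$. By Jacobi's identity, a minor of $X^{-1}$ multiplied by $\det X$ is a minor of $X$, up to sign. This proves the first claim, and $\tilde q$ is clearly real at Hermitian points.

Let $\im X>0$ and $\im Y>0$. Then $\im\mathcal M\ge0$ and $\im\mathcal M_{22}>0$. For $u\in\mathbb C^d$, put $u'=-\mathcal M_{22}^{-1}V_{\delta'}u$. Then $u^*\mathcal Su=(u\oplus u')^*\mathcal M(u\oplus u')$. If this number is real, then $u'=0$ and $e^*u=0$, whence $u=V_{\delta'}u=0$. So $\im\mathcal S>0$, and stability follows.
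\end{proof}

We use five directions for $\tilde q$. The directions $1$ and $2$ are the diagonal matrix units in $Y$, the directions $\pm$ are the rank one matrices $W_\pm=\frac12\left(\begin{smallmatrix}1&\pm1\\ \pm1&1\end{smallmatrix}\right)$ in $Y$, and $z=[v]'$. By Lemma \ref{l:ext}, $\tilde q$ is affine along each of them. Moreover, $\partial_+\partial_-\tilde q=\partial_1\partial_2\tilde q$, since both are the coefficient of $\det Y$.

Let $X$ be Hermitian, let $Y=\delta(W_+-W_-)$ with $\delta$ real, and put $h=V_\delta Xe$. Differentiating (\ref{e:ext}) at this point gives
\begin{equation}\label{e:der}
\begin{gathered}
\tilde q=q,\qquad-\partial_1\tilde q=D_eq,\qquad-\partial_2\tilde q=(e^*Xe+D_h)q,\\
\partial_1\partial_2\tilde q=(e^*Xe+D_h)D_eq,\qquad-\partial_\pm\tilde q=\tfrac12(e^*Xe+D_{e\pm h})q ,
\end{gathered}
\end{equation}
where $q$ and its derivatives are evaluated at $(V_\delta XV_\delta,Z)$.

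For $\xi\in\{0,1\}$ put $\delta=p-\xi$, so that $V_\delta=I-\xi ee^*$, and define
\begin{equation}\label{e:qxi}
q_\xi(X,Z)=\big[(1+\delta\partial_+)(1-\delta\partial_--\delta\partial_z)\tilde q\,\big](X,Z+pvv^*,0).
\end{equation}
On $\tilde q$, the operator in (\ref{e:qxi}) agrees with
$$
(1-\delta^2\partial_-\partial_z)(1+\delta\partial_+)(1-\delta\partial_-)(1-\delta\partial_z),
$$
and the last three factors act as translations. Hence, by (\ref{e:der}),
\begin{equation}\label{e:cert}
q_\xi(X,Z)=\Big[q-\frac{\delta^2}{2}(e^*Xe+D_{e-h})D_v'q\Big](V_\delta XV_\delta,\,Z+\xi vv^*).
\end{equation}
Thus $q_\xi$ is the value of $q$ after the decision $\xi$, minus a correction.

The correction is what makes the combinations $q_t=(1-t)q_0+tq_1$, $0\le t\le1$, admissible. Indeed, $q_t$ is real stable or zero by (\ref{e:qxi}), Lemma \ref{l:stable}(e) and Hurwitz's theorem. It is a combination of products of minors by Lemma \ref{l:ext}. By (\ref{e:cert}), the part of degree $d$ of $q_t(0,Z)$ is $\det(-Z)$, so $q_t$ is not zero.

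For $t=p$ the terms linear in $\delta$ cancel. With $\sigma^2=p(1-p)$ we get
\begin{equation}\label{e:mean}
q_p(X,Z)=\big[(1-\sigma^2\partial_1\partial_2-\sigma^2\partial_+\partial_z)\tilde q\,\big](X,Z+pvv^*,0).
\end{equation}

\begin{lemma}\label{l:select}
Suppose that $\Omega(q)$ contains a point whose first component is positive definite. If $X\ge0$ and $(X,Z)\in\Omega(q_p)$, then $(X,Z)\in\Omega(q)$ or $(PXP,Z+vv^*)\in\Omega(q)$.
\end{lemma}

\begin{proof}
For $0\le t\le1$ put
$$
\chi_t(s)=s^dq_t\big(sX,\,Z+(1-1/s)I\big).
$$
By admissibility, this is a real polynomial of degree at most $2d$ with $\chi_t(0)=1$. It has only real roots: for $X>0$ this follows from stability, and for $X\ge0$ by continuity. Also $\chi_p>0$ on $[0,1]$. Lemma \ref{l:inter}, applied to the monic polynomials $s^{2d}\chi_t(1/s)$, gives $\xi\in\{0,1\}$ with $\chi_\xi>0$ on $[0,1]$.

For this $\xi$ and $\delta=p-\xi$, consider the path
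$$
\omega_s=\big(sV_\delta XV_\delta,\ Z+\xi vv^*+(1-1/s)I\big),\qquad0<s\le1 .
$$
By the hypothesis on $q$, it lies in $\Omega(q)$ for small $s$. Suppose that $q(\omega_s)$ has a first zero $s_0\le1$. By Lemma \ref{l:stable}(c),(d), we have $D'_vq\ge0$ and $D_uD'_vq\ge0$ at $\omega_s$ for all $u$ and all $s<s_0$, and so also for $s=s_0$. Since $e^*Xe\ge0$, formula (\ref{e:cert}) gives $\chi_\xi(s_0)\le s_0^dq(\omega_{s_0})=0$, a contradiction. Hence $\omega_1\in\Omega(q)$.
\end{proof}

It remains to locate $\Omega(q_p)$. We say that $q$ is {\it controlled by $R$ at $(X,Z)$} if $(X,Z)\in\Omega(q)$ and, at this point,
$$
\forall\;u\in\mathbb C^d,\quad\Phi_{[u]}\le u^*Ru\quad\text{and}\quad\Phi_{[u]'}\le\eps^2\ell^{-1}\|u\|^2 .
$$
By Lemma \ref{l:stable}(a), this property persists when $(X,Z)$ decreases or $R$ increases.

\begin{lemma}\label{l:barrier}
Let $0\le X\le\eps I$, $0\le R\le\eps I$ and $h=VXe$. If $q$ is controlled by $R$ at
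$$
\omega_+=\big(VXV+\alpha ee^*+\alpha\eps^{-1}hh^*,\ Z+p(1+5\eps)vv^*\big),
$$
then $q_p$ is controlled by $VRV+\alpha ee^*$ at $(X,Z)$.
\end{lemma}

\begin{proof}
Put $\omega=(VXV,Z+pvv^*)\le\omega_+$. Quantities with superscript $q$ are evaluated at $\omega$ unless stated otherwise. Quantities without superscript belong to $\tilde q$ at $(X,Z+pvv^*,0)$. Since $\|h\|\le\eps$, formulas (\ref{e:der}) and Lemma \ref{l:stable}(c) give
\begin{equation}\label{e:sizes}
\begin{gathered}
0\le\Phi_1\le\eps,\quad0\le\Phi_2\le\eps+\eps^3,\quad0\le\Phi_+\le2\eps,\quad0\le\Phi_z\le\eps^2,\\
\rho_{12}=\rho^q_{[e][h]}\le\Phi^q_{[e]}\Phi^q_{[h]}\le\eps^4,\qquad\rho_{+z}\le\Phi_+\Phi_z .
\end{gathered}
\end{equation}
The bound for $\rho_{12}$ is much smaller than the bound for $\Phi_1\Phi_2$. This is the reason that no constant factor is lost below.

We first check positivity. For $(X',Z')\le(X,Z)$ we have
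$$
\tilde q(X',Z'+pvv^*,0)=q(VX'V,Z'+pvv^*)>0 .
$$
At all these points, the upper bounds in the first line of (\ref{e:sizes}) remain valid by Lemma \ref{l:stable}(a), and $\Phi_1,\Phi_z\ge0$ by Lemma \ref{l:stable}(c) for $q$. So at all these points
\begin{equation}\label{e:gam}
\gamma_{12}+\gamma_{+z}\le\Phi_1\Phi_2+\Phi_z\Phi_+\le2\eps^2 .
\end{equation}
By (\ref{e:mean}), it follows that $(X,Z)\in\Omega(q_p)$.

Now let $c=[u]$ or $c=[u]'$. Lemma \ref{l:stable}(b) and (\ref{e:sizes}) give
\begin{align*}
\partial_c\gamma_{12}&\le(\eps+\eps^2+\eps^3)(\rho_{1c}+\rho_{2c}),\\
\partial_c\gamma_{+z}&\le2\Phi_+\rho_{zc}+2\Phi_z\rho_{+c}\le4\eps\rho_{zc}+2\eps^2(\rho_{1c}+\rho_{2c}).
\end{align*}
The last step uses $\rho_{+c}+\rho_{-c}=\rho_{1c}+\rho_{2c}$. Taking the logarithmic derivative of (\ref{e:mean}), and using (\ref{e:gam}) and $\sigma^2\le p$, we find
\begin{align}
\Phi_c^{q_p}(X,Z)&=\Phi_c+\frac{\sigma^2\,\partial_c(\gamma_{12}+\gamma_{+z})}{1-\sigma^2(\gamma_{12}+\gamma_{+z})}\notag\\
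&\le\Phi_c+p\eps(1+4\eps)(\rho_{1c}+\rho_{2c})+5p\eps\rho_{zc}.\label{e:logder}
\end{align}

We express the right side through $q$. If $c=[u]$, put $\hat c=[Vu]$ and $\mu=u^*e$. If $c=[u]'$, put $\hat c=c$ and $\mu=0$. By (\ref{e:der}),
$$
\Phi_c=\Phi^q_{\hat c},\qquad\rho_{1c}=\rho^q_{[e]\hat c},\qquad\rho_{zc}=\rho^q_{[v]'\hat c}.
$$
To find $\rho_{2c}$ we differentiate $\Phi_2=e^*Xe+h^*\nabla h$. For $c=[u]$ the derivative of $h$ is $\mu Vu$, so (\ref{e:offdiag}) gives
$$
\rho_{2c}=|\mu|^2+2\re(\mu\,h^*\nabla Vu)+\rho^q_{[h]\hat c}
\le(1+\eps)\big(|\mu|^2+\eps^{-1}\rho^q_{[h]\hat c}\big).
$$
For $c=[u]'$ we have $\rho_{2c}=\rho^q_{[h]\hat c}$, and the same bound holds. Note that $p\eps(1+4\eps)(1+\eps)\le\alpha$ and that
$$
b:=\omega_+-\omega=\alpha[e]+\alpha\eps^{-1}[h]+5p\eps[v]' .
$$
Thus (\ref{e:logder}) and Lemma \ref{l:stable}(c) yield
$$
\Phi_c^{q_p}(X,Z)\le\Phi^q_{\hat c}(\omega)+\rho^q_{b\hat c}(\omega)+\alpha|\mu|^2
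\le\Phi^q_{\hat c}(\omega_+)+\alpha|\mu|^2 .
$$
This gives both of the required bounds.
\end{proof}

\subsection*{A sequence of decisions}
The next lemma solves the two recursions that Lemma \ref{l:barrier} imposes along a list. Its bounds do not depend on the length of the list or on its Bessel bound.

\begin{lemma}\label{l:window}
Let $f_1,\dots,f_n\in\mathbb C^d$ be unit vectors, let $V_j=I-pf_jf_j^*$, and let $K$ be a contraction with $\|V_n\cdots V_1K\|^2\le1-2\tau$. There are matrices $0<X_j,R_j\le\eps I$, $0\le j\le n$, such that
\begin{gather}
X_j\ge V_j\big(X_{j-1}+\alpha\eps^{-1}X_{j-1}f_jf_j^*X_{j-1}\big)V_j+\alpha f_jf_j^*,\label{e:fwd}\\
R_{j-1}\ge V_jR_jV_j+\alpha f_jf_j^*,\label{e:bwd}\\
X_0\ge\eps KK^*,\quad X_n\le\lambda\eps I,\quad R_n=\eps I,\quad K^*R_0K\le\lambda\eps I.\label{e:ends}
\end{gather}
\end{lemma}

\begin{proof}
Let $\theta=\frac12+4\eps$. Since $p\le\eps$ and $\alpha\le2p\eps$, we have $\theta(2p-p^2-\alpha)\ge p\theta(2-3\eps)\ge\alpha/\eps$. Consequently
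\begin{equation}\label{e:theta}
\eps\theta\,V_j(I+\alpha f_jf_j^*)V_j+\alpha f_jf_j^*\le\eps\theta I .
\end{equation}
Put $Q_j=V_j\cdots V_1K$ and $T_{>j}=V_n\cdots V_{j+1}$, and define
\begin{gather*}
H_j=\big((1-2\eps)I+2\eps Q_j^*Q_j\big)^{-1},\qquad G_j=Q_jH_jQ_j^*,\\
X_j=\eps\big(\theta I+(1-\theta)G_j\big),\qquad R_j=\eps\big(\theta I+(1-\theta)T_{>j}^*T_{>j}\big).
\end{gather*}
Inequality (\ref{e:bwd}) follows at once from (\ref{e:theta}).

We have $G_j=\phi(Q_jQ_j^*)$, where $\phi(t)=t/(1-2\eps+2\eps t)$. On $[0,1]$ this function satisfies $t\le\phi(t)\le1-(1-2\eps)(1-t)$. Since $2(1-\theta)(1-2\eps)\ge1-10\eps$, we obtain (\ref{e:ends}) and the bounds $0<X_j,R_j\le\eps I$.

For (\ref{e:fwd}), put $u=Q_{j-1}^*f_j$. Then $H_j^{-1}=H_{j-1}^{-1}-2\eps p(2-p)uu^*$ and $2\eps p(2-p)\ge\alpha$. The Sherman--Morrison formula gives $H_j\ge H_{j-1}+\alpha H_{j-1}uu^*H_{j-1}$, and so
$$
G_j\ge V_j\big(G_{j-1}+\alpha G_{j-1}f_jf_j^*G_{j-1}\big)V_j .
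$$
Multiply this by $\eps(1-\theta)$ and add (\ref{e:theta}). The result implies (\ref{e:fwd}), because by convexity
$$
\eps^{-2}X_{j-1}f_jf_j^*X_{j-1}\le\theta f_jf_j^*+(1-\theta)G_{j-1}f_jf_j^*G_{j-1}.
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:round}]
Assume first that $E$ is finite, that $\HH=\mathbb C^d$, and that in place of the hypothesis on $T_p(\cJ_i)$ we have $\|T_p(\cJ_i)K\|^2\le1-2\tau$ for some contraction $K$ and all $i$. We will find $F\subset E$ such that $Q=T(\cJ_m\cap F)K\cdots T(\cJ_1\cap F)K$ satisfies
\begin{equation}\label{e:finite}
\|Q\|^2\le4\eps^{-2}\lambda^m\quad\text{and}\quad\sum_{j\in F}v_jv_j^*\le\Lambda I .
\end{equation}

Consider the process which starts from $(X,Z)=(\eps I,0)$ and performs the following steps for $i=1,\dots,m$.
\begin{enumerate}
\item[(i)] Replace $X$ by $KXK^*$.
\item[(ii)] For each index $j$ of $\cJ_i$, in order, either do nothing, or put $j$ into $F$ and replace $(X,Z)$ by $(P_jXP_j,Z+v_jv_j^*)$, where $P_j=I-e_je_j^*$.
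\item[(iii)] Replace $X$ by $X/\lambda$.
\end{enumerate}
Its final state is $(\eps\lambda^{-m}QQ^*,\sum_{j\in F}v_jv_j^*)$.

Working backwards, we attach a polynomial to each moment of the process. At the end we use
$$
q_{\rm end}(X,Z)=\det(I-\eps X/4)\det(\Lambda I-Z).
$$
If $q$ is attached just after a step, then just before it we attach $q(KXK^*,Z)$ in case (i), the polynomial $q_p$ formed with $e=e_j$ and $v=v_j$ in case (ii), and $q(X/\lambda,Z)$ in case (iii). All these polynomials are admissible; in case (i) this follows from the Cauchy--Binet formula and Hurwitz's theorem. They do not depend on the decisions.

To each moment we also attach the matrix $\bar Z=p(1+5\eps)\sum v_jv_j^*$, summed over all indices treated before that moment. We claim that just before each step (i), and at the end, the attached polynomial is controlled by $\lambda\eps I$ at $(\eps I,\bar Z)$. For $q_{\rm end}$ this holds because
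$$
\frac{\eps/4}{1-\eps^2/4}\le\frac\eps2\le\lambda\eps\qquad\text{and}\qquad\Lambda I-\bar Z\ge\ell\eps^{-2}I .
$$
Suppose that it holds just after step (iii) for some $i$, and take $X_j,R_j$ from Lemma \ref{l:window} for the list of vectors given by $\cJ_i$. Just before step (iii) the polynomial is controlled by $\eps I$ at $(\lambda\eps I,\bar Z)$, hence by $R_n$ at $(X_n,\bar Z)$. By Lemma \ref{l:barrier}, (\ref{e:fwd}), (\ref{e:bwd}) and downward induction on $j$, the polynomial attached after the first $j$ decisions of (ii) is controlled by $R_j$ at $(X_j,\bar Z)$. For $j=0$ it is therefore controlled by $R_0$ at $(\eps KK^*,\bar Z)$. So just before step (i) the polynomial is controlled by $K^*R_0K\le\lambda\eps I$ at $(\eps I,\bar Z)$. This proves the claim.

In particular, the initial state lies in the set $\Omega$ of the initial polynomial, and each attached polynomial satisfies the hypothesis of Lemma \ref{l:select}. By that lemma we can make the decisions so that the state always lies in the set $\Omega$ of the current polynomial. For steps (i) and (iii) no choice is needed. Indeed, the path $(sX,Z+(1-1/s)I)$, $0<s\le1$, is carried to a path that avoids the zeros of the next polynomial and lies in its set $\Omega$ for small $s$, so Lemma \ref{l:stable}(d) applies. At the end we obtain $\eps^2\lambda^{-m}QQ^*<4I$ and $\sum_Fv_jv_j^*<\Lambda I$, which gives (\ref{e:finite}).

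In the general case, let $K_l$ be finite rank orthogonal projections increasing to $I$. By Lemma \ref{l:cont}, for each $l$ there is $n$ with $\|T_p(\cJ_i\cap[0,n])K_l\|^2\le1-2\tau$ for all $i$. Apply (\ref{e:finite}) to these truncated schedules, in the span of the range of $K_l$ and of the vectors $e_j,v_j$ with $j\in E\cap[0,n]$. This gives a set $F_l$. Along a subsequence $F_l\to F$. By Lemma \ref{l:cont}, the corresponding products $Q$ converge strongly to $T(\cJ_m\cap F)\cdots T(\cJ_1\cap F)$. Both bounds in (\ref{e:finite}) pass to the limit.
\end{proof}

\section{Frames}\label{s:5}

We now combine Sections \ref{s:3} and \ref{s:4}. In one round of the construction, the gain in the exponent equals the loss in the lower frame bound, up to terms of lower order.

\begin{proposition}\label{p:round}
There are absolute constants $A_*$ and $C$ with the following property. Let $\{e_n\}$ be a Bessel sequence of unit vectors with $M$ bounded, and let $\{e_j\}_{j\in E}$ have lower frame bound $A\ge A_*$. Then there are $F\subset E$ and a schedule $\mathcal F$ of $F$ such that
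$$
\|T(\mathcal F)\|^2\le\exp(-A^{3/7}+CA^{2/7}),
$$
and $\{e_j\}_{j\in E\setminus F}$ has lower frame bound $A-A^{3/7}-6A^{2/7}>0$.
\end{proposition}

\begin{proof}
Put $\eps=A^{-1/7}$, $p=\eps^4$ and $\ell=\eps^7=1/A$. Taking $A_*$ large makes $\eps$ as small as we need. Let $S=\sum_{j\in E}e_je_j^*$ and $v_j=S^{-1/2}e_j$. Then $\sum_Ev_jv_j^*=I$ and $\|v_j\|^2\le\ell$. Let $m$ be the power of 2 with $\eps^{-4}\le m<2\eps^{-4}$, and put $t=pA/m\in(\eps/2,\eps]$.

Lemma \ref{l:part} gives a partition $E_1,\dots,E_m$ of $E$ with
$$
\sum_{j\in E_i}e_je_j^*\ge\frac{1-30\eps^{3/2}}{m}\,S\ge\frac{(1-\eps)A}{m}\,I .
$$
By Proposition \ref{p:relax}, each $E_i$ has a schedule $\cJ_i$ with
$$
\|T_p(\cJ_i)\|^2\le\big(e^{-(1-\eps)t}+300\eps^2\big)^2\le1-2t+C_1\eps^2,
$$
where $C_1>0$ is absolute. So Theorem \ref{t:round} applies with $\tau=t-C_1\eps^2$. Let $F$ be the set it provides, and let $\mathcal F$ be the concatenation of the schedules $\cJ_i\cap F$. Since $m\tau\ge\eps^{-3}-2C_1\eps^{-2}$,
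$$
\|T(\mathcal F)\|^2\le4\eps^{-2}e^{-(1-10\eps)m\tau}\le\exp(-\eps^{-3}+C\eps^{-2}).
$$
Moreover, $\Lambda=\eps^4+6\eps^5$, and hence
$$
\sum_{j\in E\setminus F}e_je_j^*\ge(1-\Lambda)S\ge(A-\eps^{-3}-6\eps^{-2})I .
$$
\end{proof}

\begin{theorem}\label{t:upper}
There is an absolute constant $C$ such that every frame of unit vectors for a separable Hilbert space $\HH$, with lower frame bound $A\ge1$, has a rearrangement for which the Kaczmarz algorithm satisfies
$$
\forall\;x\in\HH,\quad\lim_n\|x-x_n\|^2\le e^{-A+CA^{6/7}}\|x\|^2 .
$$
\end{theorem}

\begin{proof}
By Theorem \ref{t:qual} we may assume that $M$ is bounded. Put $A_0=A$. As long as $A_k\ge A_*$, apply Proposition \ref{p:round} to the vectors not yet used, and put $A_{k+1}=A_k-A_k^{3/7}-6A_k^{2/7}$. This stops after finitely many rounds. The schedule $\mathcal F_k$ of round $k$ satisfies
$$
\|T(\mathcal F_k)\|^2\le\exp\big(-(A_k-A_{k+1})+CA_k^{2/7}\big),
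$$
and
$$
A_k^{2/7}\le A_k^{-1/7}(A_k-A_{k+1})\le\int_{A_{k+1}}^{A_k}s^{-1/7}\,ds .
$$
Hence the concatenation $\cJ$ of all these schedules has
$$
\|T(\cJ)\|^2\le\exp(-A+A_*+CA^{6/7}).
$$
Enlarge $C$ and apply Proposition \ref{p:merge}.
\end{proof}

We turn to the converse. Its proof shows that a suitable random frame leaves essentially the same average error in all of its orders. The point is that Lemma \ref{l:id}(a) gives a Lipschitz constant which does not depend on the number of vectors.

\begin{theorem}\label{t:lower}
Let $A>0$ and $a>(1+\sqrt A)^2$. There are frames of unit vectors, both finite and infinite, with frame bounds $A$ and $(1+\sqrt a)^2$, such that no rearrangement satisfies (\ref{e:ae}) with $\beta\le e^{-a}$.
\end{theorem}

\begin{proof}
Fix $a'$ with $(1+\sqrt A)^2<a'<a$ and put $n=\lceil a'd\rceil$. Let $f_1,\dots,f_n$ be the normalized rows of an $n\times d$ matrix with independent real standard Gaussian entries. The singular values of this matrix lie between $\sqrt n-\sqrt d-s$ and $\sqrt n+\sqrt d+s$ with probability at least $1-2e^{-s^2/2}$ \cite[Theorem II.13]{DS}. With probability tending to 1 as $d\to\infty$, all its rows have norm $(1+o(1))\sqrt d$. So $\{f_j\}$ has the stated frame bounds with probability tending to 1.

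Let $w=1$, and regard $\psi=\|T\|_{\rm HS}$ as a function on $(S^{d-1})^n$. Integrating over $f_n,\dots,f_1$ in turn, we find $\mathbb E\psi^2=d(1-1/d)^n$. The derivative of $T$ along a tangent vector $(\dot f_j)$ is
$$
-\sum_j(T_{>j}\dot f_j)(T_{<j}^*f_j)^*-\sum_j(T_{>j}f_j)(T_{<j}^*\dot f_j)^* .
$$
By Lemma \ref{l:id}(a), the sequences $\{T_{<j}^*f_j\}$ and $\{T_{>j}f_j\}$ have Bessel bound 1. Hence each of the two sums has Hilbert--Schmidt norm at most $(\sum\|\dot f_j\|^2)^{1/2}$, and $\psi$ is 2-Lipschitz for the Riemannian product metric.

The product of spheres has Ricci curvature $d-2$. By the L\'evy--Gromov concentration inequality \cite[Chapter 2]{Le}, a median $\psi_0$ of $\psi$ satisfies
$$
\mathbb P(|\psi-\psi_0|\ge s)\le2e^{-(d-2)s^2/8}.
$$
It follows that $\psi_0=(\mathbb E\psi^2)^{1/2}+o(1)=(e^{-a'/2}+o(1))\sqrt d$. Take $s=d^{1/4}$. All $n!=e^{O(d\log d)}$ orders of the vectors have the same distribution. By the union bound, with probability tending to 1, every order has
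$$
\|T\|^2\ge\|T\|_{\rm HS}^2/d\ge e^{-a'}-o(1)>e^{-a}.
$$
This gives a finite frame for $\mathbb C^d$. For an infinite one, take the orthogonal direct sum of countably many copies. A rearrangement of the sum induces an order on each copy, and the algorithm leaves each summand invariant.
\end{proof}

Theorems \ref{t:upper} and \ref{t:lower} prove (\ref{e:main}). For $a$ close to $(1+\sqrt A)^2$, the ratio of the frame bounds in Theorem \ref{t:lower} tends to 1 as $A\to\infty$. So the leading constant cannot be improved even for nearly tight frames.

By Theorem \ref{t:qual}, each individual frame has an almost effective rearrangement. For small $A$, however, the bound must depend on more than $A$. The Gram matrix below is the one used by Sun and Ye \cite{SY} for cyclic coordinate descent.

\begin{remark}\label{r:small}
If $0<A<1$, then $\beta(A)=1$.
\end{remark}

\begin{proof}
Take a basis of $n$ unit vectors for $\mathbb C^n$ whose pairwise inner products all equal $1-A$. Its lower frame bound is $A$, and every order gives the same matrix $M$. Testing on the constant vector shows that $\|M\|\ge(1-A)n/2$, while $\|L\|^2\le n$. By Lemma \ref{l:id},
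$$
1-\|T\|^2=\|L^{-1}M\|^{-2}\le\frac{\|L\|^2}{\|M\|^2}\le\frac{4}{(1-A)^2n},
$$
which tends to 0.
\end{proof}

\section{Applications}\label{s:6}

Kwapie\'n and Mycielski \cite{KM} associated with $\{e_n\}$ the vectors $g_n=e_n-\sum_{i<n}\langle e_n,e_i\rangle g_i$, and showed that
$$
x_n=\sum_{i\le n}\langle x,g_i\rangle e_i,\qquad\|x\|^2-\|x-x_n\|^2=\sum_{i\le n}|\langle x,g_i\rangle|^2 .
$$
As observed in \cite{CT}, the sequences $\{e_n\}$ and $\{g_n\}$ are in general not dual frames. These identities and Theorem \ref{t:upper} show that, for a highly redundant frame in a suitable order, they are dual up to an exponentially small error.

\begin{corollary}\label{c:dual}
Let $C$ be the constant of Theorem \ref{t:upper}, and let $A\ge1$ be so large that $\beta=e^{-A+CA^{6/7}}<1$. Every frame of unit vectors with lower frame bound $A$ has a rearrangement $\{e_n\}$ for which $\{g_n\}$ is a frame with bounds $1-\beta$ and $1$, and
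$$
\forall\;x\in\HH,\quad\Big\|x-\sum_n\langle x,g_n\rangle e_n\Big\|^2\le\beta\|x\|^2 .
$$
\end{corollary}

Finally, consider a finite or infinite system $Lx=b$ whose rows $e_n^*$ have norm 1. A step of (\ref{e:alg}) uses $x$ only through one entry $\langle x,e_n\rangle$ of $b$, so it can be carried out from the data. If each equation may be read $k$ times, we can treat any positive lower frame bound.

\begin{corollary}\label{c:system}
Let $L$ be a bounded matrix operator whose rows have norm $1$, and suppose that $L^*L\ge AI$ with $A>0$. Let $k\ge1/A$ be an integer. There is a sequence of the equations, containing each exactly $k$ times and independent of the right-hand side, with the following property. For every $b=Lx$, the Kaczmarz algorithm started at $0$ satisfies
$$
\lim_n\|x-x_n\|^2\le\exp\big(-kA+C(kA)^{6/7}\big)\|x\|^2 .
$$
\end{corollary}

\begin{proof}
The vectors $e_n$, each repeated $k$ times, form a frame with lower frame bound $kA\ge1$. Apply Theorem \ref{t:upper}.
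\end{proof}

\end{document}
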